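\documentclass[aps,prl,reprint,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\DeclareMathOperator\erf{Erf}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tmix}{t_{\rm mix}}

\begin{document}

\title{Rapid mixing and steady-state mean-field theory for binary recurrent networks under a spectral condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a condition on the coupling matrix of a noisy binary network under
which the dynamics forgets every initial state, in total variation, at an
exponential rate that does not depend on the size $N$. The couplings may be
asymmetric and may contain strong negative feedback. The condition gives
mixing in time $\mathcal{O}(\log N)$ for inhibitory networks on directed
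expanders with $K\le N^{2/3}$ inputs per unit and synapses of order
$K^{-1/2}$, below a coupling threshold that is independent of $K$. For these
networks we prove that the invariant state is balanced and has suppressed
population fluctuations, and that there is cutoff at fixed $K$. If the wiring
is also locally tree-like, adding a hub with randomly chosen inputs makes the
invariant state converge to a stochastic mean-field limit. A coupling
threshold of this kind is necessary.
\end{abstract}

\maketitle

Mean-field theory (MFT) of recurrent networks is mostly used to predict steady
states, such as the balance of inputs \cite{vvs} and the weakness of
correlations \cite{corr}. Its derivations, however, typically take
$N\to\infty$ on a bounded time interval \cite{finite}. Farkhooi and Stannat
\cite{fs} asked which properties of a given connectivity matrix make MFT
valid. They proposed conditions on its column sums and column covariances, and
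they found that a single hub makes the limit stochastic. They left open the
invariant measure and the metastability of the quenched dynamics.

The standard tools do not reach this question. Dobrushin's condition and its
refinements \cite{dob} involve the absolute values of the couplings. With $K$
inputs of size $K^{-1/2}$ they fail by a factor of order $\sqrt K$. Monotone
duality \cite{cd} is not available for inhibition. Spectral conditions
overcome the factor $\sqrt K$ in Ising models \cite{ekz}, even with a negative
outlier \cite{outlier}, but their proofs use the Gibbs measure. An asymmetric
network is not reversible, and its invariant measure is unknown.

In this letter, we prove a spectral condition that needs neither reversibility
nor knowledge of the invariant measure. We apply it, below a coupling
threshold, to the two scenarios of Ref.~\cite{fs}: strong recurrent inhibition,
and the same network with a hub. The proofs are given in the Supplementary
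Material at the end.

Consider a {\it network of binary units} with state $\bn(t)\in\{0,1\}^N$. Each
unit $i$ is updated at rate one and then takes the value $1$ with probability
$f(u_i)$, where
\begin{equation}
u_i=\sum_j W_{ij}n_j+h_i(t),\qquad W_{ii}=0 .
\end{equation}
The drives $h_i$ are arbitrary bounded functions. The flip rate $c_i$ is
$f(u_i)$ if $n_i=0$ and $1-f(u_i)$ otherwise. We assume that the gain
$f:\mathbb R\to(0,1)$ is $C^3$ and nondecreasing, and we scale the inputs so
that $f'\le1$. We also assume that $|f'''|\le M$ and
\begin{equation}
(f(u+y)-f(u))^2\le M y^2\min\{f(u),1-f(u)\}
\label{gain}
\end{equation}
for all $u$ and all $|y|\le\max|W_{ij}|$.

Write $W=B-P$, where $P$ is any symmetric positive semidefinite matrix. It
represents negative feedback and may have large norm and any rank. Let $r_k$ be
the largest row or column sum of the matrix $(|W_{ij}|^k)$, let $\|\cdot\|$ be
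the operator norm, and set
\begin{align*}
\theta_1&=\tfrac14\big(1+\|B\|+\sqrt{M/2}\;r_2\big)^2,\\
\theta_2&=\tfrac M2\big(r_2+r_1^2\max_i P_{ii}\big),\\
\theta_3&=\tfrac M6\,r_3\sqrt{1+\|P\|}.
\end{align*}
The {\it spectral condition} is that, for some $\kappa>0$,
\begin{equation}
\theta_1+\theta_2+\theta_3\le1-\kappa .
\label{cond}
\end{equation}
For $W_{ij}=\lambda/N>0$ and $P=0$ it reduces to $\lambda<1$ as $N\to\infty$,
which is the exact threshold for mean-field bistability when $\max f'=1$.

For an observable $g$, let $\partial_kg$ be its value at $n_k=1$ minus its
value at $n_k=0$, and let $\nabla g=(\partial_kg)_k$. We write
$T_tg(x)=\E_xg(\bn(t))$ and
$$|v|_\pm^2=v\cdot(I+P)^{\pm1}v .$$
For constant drives, $\pi$ is the invariant measure. The mixing time
$\tmix(\epsilon)$ is the first time at which the law of $\bn(t)$ is within
$\epsilon$ of $\pi$, in total variation, for every initial state.

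{\it Theorem 1.} Assume eqn.~\ref{cond}. For every observable $g$ and all
$t\ge0$,
\begin{align}
|\nabla T_tg|_-^2&\le e^{-2\kappa t}\,T_t|\nabla g|_-^2,\label{grad}\\
\Var_xg(\bn(t))&\le\frac{1+\|P\|}{2\kappa}\,T_t|\nabla g|_-^2(x).\label{poinc}
\end{align}
The laws of $\bn(t)$ from any two initial states differ in total variation by
at most
\begin{equation}
N\sqrt{1+\|P\|}\;e^{-\kappa t}.
\label{tv}
\end{equation}
If the drives are constant and all flip rates are at least $\delta$, then for
$\epsilon<1/2$
\begin{equation}
\tmix(\epsilon)-\tmix(1-\epsilon)\le
\frac{3(1+\|P\|)}{2\kappa\delta}\log\frac1\epsilon .
\label{window}
\end{equation}

The proof does not couple two copies of the network. It follows a {\it signed
perturbation} $\xi(t)\in\mathbb R^N$ along one trajectory. Let
$\varepsilon_k=1-2n_k$, $A_{ik}=\partial_kf(u_i)$ and
$y^i_k=\varepsilon_kA_{ik}\xi_k$, and let $\mathcal N_i$ count the flips of
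unit $i$. With coefficients evaluated just before each flip, set
\begin{equation}
d\xi=(-\xi+A\xi)\,dt+\sum_i\frac{\varepsilon_iy^i}{c_i}
\,(d\mathcal N_i-c_i\,dt).
\label{xi}
\end{equation}
This process represents the response of every observable exactly:
\begin{equation}
\xi(0)\cdot\nabla T_tg(x)=\E_x\big[\xi(t)\cdot\nabla g(\bn(t))\big].
\label{resp}
\end{equation}
Its drift keeps the signs of the couplings, so that cancellations and negative
feedback can be used. The variance of its martingale part is quadratic in the
couplings.

We now {\it apply the condition} to the model of Ref.~\cite{fs}. The gain is
$(1+\erf(\alpha u))/2$ and the input is
$\bar JK^{-\gamma}\sum_jJ_{ij}n_j+K^{1-\gamma}\mu_0$, with $\bar J<0$. The
matrix $\mathbf J$ is binary with zero diagonal. We assume that its row sums
equal $K\le N^{2/3}$, that its column sums are at most $2K$, and that for some
$s\ge2$
\begin{equation}
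\Big\|\mathbf J-\frac KN\one\one^T\Big\|\le s\sqrt K,\qquad
\alpha|\bar J|K^{\frac12-\gamma}s\le\frac12 .
\label{S}
\end{equation}
The first inequality bounds the largest eigenvalue of the Gram matrix of the
centered columns, and it can be checked for a given network. Random networks
with all in- and out-degrees equal to $K$ satisfy it with high probability.
One can take $s=2$ for fixed $K\ge2$ \cite{bc}, and $s$ is bounded when $K$ is
a power of $N$ \cite{ty}.

In the units of Theorem 1, the synaptic weight is $-w/\sqrt K$ and the total
feedback is $\beta$, where
$$w=\alpha|\bar J|K^{\frac12-\gamma}/\sqrt\pi,\qquad \beta=w\sqrt K .$$
For $\gamma=1/2$ the threshold in eqn.~\ref{S} is independent of $K$, while
$\beta$ diverges with $K$. For $\gamma>1/2$ and bounded $s$, every coupling is
allowed once $K$ is large. Put $m_0=\mu_0/|\bar J|$ and
$$F(m,z)=\E f\big(\beta m_0+z-wK^{-1/2}\,{\rm Bin}(K,m)\big),$$
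where now $f(u)=(1+\erf(\sqrt\pi u))/2$. Since $F$ decreases in $m$, the
equation $m=F(m,0)$ has one solution $m_*$. A sequence of networks is {\it
tree-like} if, for each $R$, only $o(N)$ units lie on cycles of length at most
$R$, with directions ignored.

{\it Theorem 2.} Under these assumptions eqn.~\ref{cond} holds with
$\kappa=1/3$, and:

(i) $\tmix(\epsilon)\le\frac72\log N+3\log(2/\epsilon)$.

(ii) If $0<m_0<1$, the population activity $\bar n=\frac1N\sum_in_i$ satisfies
\begin{equation}
|\pi(\bar n)-m_0|\le\frac C\beta,\qquad \Var_\pi\bar n\le\frac C{\beta N},
\label{bal}
\end{equation}
where $C$ depends only on $m_0$.

(iii) If $K$ and the other parameters are fixed and $N\to\infty$, there is
cutoff with a bounded window. That is, $\tmix(1-\epsilon)\to\infty$, while
$\tmix(\epsilon)-\tmix(1-\epsilon)$ stays bounded.

(iv) If, in addition, the networks are tree-like, then
$\E_x|\bar n(t)-m_*|\le2e^{-t/3}+o(1)$, uniformly in $x$ and in $t\ge0$. In
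particular $\bar n\to m_*$ under $\pi$.

For $\gamma=1/2$ and fixed $\alpha\bar J$, the variance in eqn.~\ref{bal} is
$\mathcal O(1/(N\sqrt K))$, against order $1/N$ for independent units. This is
the decorrelation by inhibitory feedback predicted in Refs.~\cite{corr}. Here
it holds in the invariant state of each individual network in the class.

In the {\it second scenario} we fix $K$ and the other parameters and add a hub
$n_*$. It gives each of the $N$ units the extra input $w_*n_*$, where
$w_*\ne0$ is fixed and arbitrary. The hub is updated at rate one, with any
fixed gain function, valued in $(0,1)$, of $K$ input units
$\bj=(j_1,\dots,j_K)$. These are distinct, chosen uniformly at random, and then
quenched. We write $\E_\bj$ for the average over this choice. Theorem 1 does
not apply to the enlarged network, because the hub makes $r_2$ of order $N$.

The candidate limit is an infinite tree in which every unit has $K$ inputs. Its
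root is the hub, and every other unit also receives $w_*n_*$. We start this
tree with all units at $0$.

{\it Theorem 3.} Let the network without the hub satisfy the assumptions of
Theorem 2.

(i) For $N\ge8$ and $S\ge1$, the worst-case total variation distance of the
enlarged network from its invariant measure at time $5\log N+S$ has
$\bj$-average at most $CS^{-1/4}$. The constant $C$ does not depend on $N$.

(ii) Suppose also that the networks are tree-like. The path of the root of the
infinite tree, shifted by $S$, converges as $S\to\infty$ to a stationary
process $n_*^\infty$. Let $m(t)$, $t\in\mathbb R$, be the unique solution in
$[0,1]$ of
\begin{equation}
\frac{d}{dt}m=-m+F\big(m,w_*n_*^\infty(t)\big).
\label{smf}
\end{equation}
As $N\to\infty$, the finite-dimensional distributions of the stationary process
$(\bar n,n_*)$ converge to those of $(m,n_*^\infty)$, in probability over
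$\bj$. Moreover $\Var m(0)>0$.

Thus the collective fluctuations caused by a hub persist in the invariant
state, and the limits $t\to\infty$ and $N\to\infty$ commute. The difficulty is
that the hub broadcasts information about its own inputs, so they need not
remain typical units. The proof compares two rates. The likelihood ratio of the
hub's signal grows in $L^2$ at rate at most $1/4$, and the rest of the network
forgets at rate at least $1/3$.

The {\it spectral assumption is needed}: the constant $1/2$ in eqn.~\ref{S}
cannot be replaced by a large one.

{\it Theorem 4.} There is an absolute constant $C_0$ with the following
property. Fix $s\ge C_0$, $K\ge s^2$, $m_0=1/2$ and $ws\ge C_0$. Then there are
tree-like networks, with all in- and out-degrees equal to $K$, that satisfy the
first inequality of eqn.~\ref{S} and have $\tmix(1/4)\ge e^{cN}$ for some $c>0$
and all large even $N$.

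These networks meet both column conditions of Ref.~\cite{fs} and have the same
local limit as random regular networks. Local statistics of the wiring
therefore cannot decide metastability.

In {\it summary}, eqn.~\ref{cond} controls the full state of an asymmetric
network at the scale $K^{-1/2}$. Eqn.~\ref{grad} is a gradient estimate of
Bakry--\'Emery type, and its passage to eqn.~\ref{poinc} is standard
\cite{be}. Integrated forms of this method are known for reversible particle
systems \cite{bochner}. Our treatment of $P$ follows the circle criterion of
control theory \cite{zames}. The step from a Poincar\'e inequality at finite
times to a bounded mixing window is due to Pedrotti and Salez \cite{ps}; we
include its proof. Cutoff for Ising models goes back to Ref.~\cite{ls} and
earlier mean-field work. To our knowledge, the nonreversible criterion with
strong feedback and the analysis of the hub in the invariant state are new.

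Our results have definite limits. They do not reach the coupling
$\alpha|\bar J|=3.5$ simulated with a hub in Ref.~\cite{fs}, or the noiseless
threshold gain. Theorem 2 excludes strong recurrent excitation, dense wiring,
and unbounded out-degrees at fixed $K$. We do not determine the location of
the cutoff.

\section*{Supplementary Material}

We write $x^k$ for $x$ with unit $k$ flipped, and $|\cdot|$ for the Euclidean
norm. The generator is $Lg=\sum_i(f(u_i)-n_i)\partial_ig$. We use
$|v|_-^2\le|v|^2\le(1+\|P\|)|v|_-^2$ throughout. If $z_\lambda$ has independent
binary coordinates with mean $x+\lambda(x'-x)$, then
\begin{equation}
g(x')-g(x)=\int_0^1\E\big[(x'-x)\cdot\nabla g(z_\lambda)\big]\,d\lambda .
\label{interp}
\end{equation}
In particular $|g(x')-g(x)|\le\sqrt N\max|\nabla g|$.

{\it Lemma 1.} Assume eqn.~\ref{cond}. Fix a state, a drive and
$\xi\in\mathbb R^N$. Put $v=(I+P)\xi$, $D_i=f'(u_i)$ and
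$X^2=\sum_iD_iv_i^2$. Then
\begin{align*}
\mathcal Q(\xi)&:=2v\cdot(-\xi+A\xi)+\sum_ic_i^{-1}|y^i|_+^2\\
&\le-2\kappa\max\{|\xi|_+^2,X^2\}.
\end{align*}

{\it Proof.} By the Schur test, the matrix $(|W_{ij}|^k)$ has norm at most
$r_k$. We have
$$A_{ik}=\varepsilon_k\big(f(u_i+\varepsilon_kW_{ik})-f(u_i)\big),$$
so eqn.~\ref{gain} gives $A_{ik}^2\le MW_{ik}^2c_i$. Since
$|P_{kl}|\le\max_iP_{ii}$, it follows that
$$\sum_ic_i^{-1}|y^i|_+^2\le M\big(r_2+r_1^2\max_iP_{ii}\big)|\xi|^2
\le2\theta_2|\xi|_+^2 .$$

For all $y$ we have $0\le f'(u+y)\le f'(u)+yf''(u)+My^2/2$, and hence
$(f'')^2\le2Mf'$. Taylor's formula therefore gives
$$(A\xi)_i=D_i(W\xi)_i+\sqrt{D_i}\,\zeta_i+\zeta_i',$$
with $|\zeta|\le\sqrt{M/2}\,r_2|\xi|$ and $|\zeta'|\le Mr_3|\xi|/6$. Now
$W\xi=(I+B)\xi-v$. Using $D_i\le1$ and $|v|\le\sqrt{1+\|P\|}\,|\xi|_+$, we get
$$v\cdot A\xi\le-X^2+2\sqrt{\theta_1}\,X|\xi|_++\theta_3|\xi|_+^2 .$$
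As $v\cdot\xi=|\xi|_+^2$, eqn.~\ref{cond} yields
$$\tfrac12\mathcal Q\le-X^2+2\sqrt{\theta_1}\,X|\xi|_+
-(\theta_1+\kappa)|\xi|_+^2 .$$
The maximum over $X$ is $-\kappa|\xi|_+^2$. The maximum over $|\xi|_+$ is
$-\kappa X^2/(\theta_1+\kappa)\le-\kappa X^2$. \hfill$\square$

{\it Proof of Theorem 1.} For fixed $N$, eqn.~\ref{xi} is linear with bounded
coefficients and bounded jump rates, so $\xi(t)$ has all moments. The drift of
$|\xi|_+^2$ is $\mathcal Q(\xi)$. By Lemma 1,
\begin{equation}
\E|\xi(t)|_+^2\le e^{-2\kappa t}|\xi(0)|_+^2 .
\label{energy}
\end{equation}
Since the lemma is pointwise, this also holds for bounded random drives that
are adapted to the dynamics.

We write the next steps for constant drives. For time-dependent drives, replace
$T_{t-r}$ by the transition operator from time $r$ to time $t$. The product
rule is
\begin{equation}
\partial_k(ab)(x)=a(x)\,\partial_kb(x)+\partial_ka(x)\,b(x^k).
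\label{prod}
\end{equation}
Also $\partial_ig(x^k)=\partial_ig(x)+\varepsilon_k\partial_i\partial_kg(x)$.
Hence $v=\nabla T_tg$ satisfies
\begin{equation}
(\partial_t-L)v_k=-v_k+\sum_iA_{ik}(v_i+\varepsilon_k\partial_iv_k).
\label{comm}
\end{equation}
A flip of unit $i$ changes $v$ by $\varepsilon_i\partial_iv$ and $\xi$ by
$\varepsilon_iy^i/c_i$. The drift of
$r\mapsto\xi(r)\cdot\nabla T_{t-r}g(\bn(r))$ is thus
$$-\xi\cdot(\partial_t-L)v+(-\xi+A\xi)\cdot v+\sum_iy^i\cdot\partial_iv ,$$
which vanishes by eqn.~\ref{comm}. This proves eqn.~\ref{resp}. Apply the
Cauchy--Schwarz inequality and eqn.~\ref{energy}, and maximize over
$|\xi(0)|_+=1$. The result is eqn.~\ref{grad}.

Let $\Gamma g=\sum_ic_i(\partial_ig)^2\le|\nabla g|^2$. The martingale
$T_{t-r}g(\bn(r))$ gives
\begin{equation}
\Var_xg(\bn(t))=\int_0^tT_{t-r}\Gamma T_rg(x)\,dr ,
\label{var}
\end{equation}
and eqn.~\ref{poinc} follows from eqn.~\ref{grad}. An indicator function has
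$|\nabla g|^2\le N$, so eqns.~\ref{grad} and \ref{interp} give eqn.~\ref{tv}.

For the window, let $\mu$ be the law of $\bn(t)$ started at $x$, and put
$\tau=(1+\|P\|)/(2\kappa\delta)$. By eqn.~\ref{poinc},
$\Var_\mu g\le\tau\mu(\Gamma g)$. Letting $t\to\infty$ gives the same for
$\pi$. Set
$$\nu=\frac{\mu+\pi}2,\qquad\phi=\frac{\mu-\pi}{\mu+\pi},\qquad
\Delta=\nu(\phi^2).$$
The total variation distance $\nu(|\phi|)$ lies between $\Delta$ and
$\sqrt\Delta$. Moreover $\mu(\phi)=\Delta=-\pi(\phi)$. Therefore
\begin{align*}
\frac{d\Delta}{dt}&=\nu(2\phi L\phi-L\phi^2)=-\nu(\Gamma\phi)\\
&\le-\frac{\Var_\mu\phi+\Var_\pi\phi}{2\tau}=-\frac{\Delta(1-\Delta)}\tau .
\end{align*}
So $\Delta$ falls from $1-\epsilon$ to $\epsilon^2$ within time
$3\tau\log(1/\epsilon)$, for every $x$. \hfill$\square$

{\it Proof of Theorem 2.} Here $f'(u)=e^{-\pi u^2}$ and $|f'''|\le2\pi$. The
gain is the probability that a Gaussian variable of mean $u$ and variance
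$1/(2\pi)$ is positive. The $\chi^2$ divergence does not increase when a
variable is replaced by its sign, so
$$(f(u+y)-f(u))^2\le f(u)(1-f(u)) (e^{2\pi y^2}-1).$$
Thus $M=7$ is allowed for weights of modulus at most $0.18$.

Take $P=\beta\one\one^T/N$. Eqn.~\ref{S} gives $\|B\|\le ws\le1/(2\sqrt\pi)$
and $w\le0.142$. The degree bounds give
$$r_2\le2w^2,\qquad r_1^2P_{ii}\le4w^3,\qquad r_3\le2w^3/\sqrt K,$$
where the middle inequality uses $K\le N^{2/3}$. Hence $\theta_1\le0.47$,
$\theta_2\le0.185$ and $\theta_3\le0.01$, and we may take $\kappa=1/3$. Since
$\beta\le N^{1/3}$, eqn.~\ref{tv} gives (i).

(ii) Let $v=\nabla T_t\bar n$. By eqn.~\ref{grad},
\begin{equation}
|v|_-^2\le\frac{e^{-2t/3}}{(1+\beta)N},\qquad|v|^2\le\frac{e^{-2t/3}}N .
\label{vbar}
\end{equation}
Eqn.~\ref{var} gives $\Var_\pi\bar n\le\int_0^\infty\pi(|v|^2)\,dt\le3/(2N)$.
We may therefore assume $\beta\ge1$.

Write $u_i=\bar u+(B\bn)_i$, where $\bar u=\beta(m_0-\bar n)$ and
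$|B\bn|^2\le N$. Since $\beta^3\le N$, we have $\Var_\pi\bar u\le3/(2\beta)$.
Stationarity gives $\pi(\bar n)=N^{-1}\sum_i\pi(f(u_i))$. If
$\pi(\bar u)\ge R>4$, Chebyshev's inequality yields
$$m_0>\pi(\bar n)\ge(1-6R^{-2})(1-16R^{-2})f(R/4),$$
which is false for $R$ large. Negative values are treated in the same way. Thus
$|\pi(\bar u)|\le C$, which is the first claim.

The set $G=\{|\bar u-\pi(\bar u)|\le1\}$ has $\pi(G^c)\le3/(2\beta)$. At least
half of the units have $|(B\bn)_i|\le\sqrt2$, so $N^{-1}\sum_iD_i\ge1/C$ on
$G$. Put $\xi=(I+P)^{-1}v$, so that $|\xi|\le|v|_-$. All entries of
$v-\xi=P\xi$ are equal. Hence, on $G$,
$$|v|^2\le2|\xi|^2+C\sum_iD_i(v_i-\xi_i)^2\le C(|v|_-^2+X^2).$$
By eqn.~\ref{comm},
\begin{align*}
(\partial_t-L)|v|_-^2&=2v\cdot(-\xi+A\xi)\\
&\quad+\sum_i\big(2y^i\cdot\partial_iv-c_i|\partial_iv|_-^2\big).
\end{align*}
This is at most $\mathcal Q(\xi)\le-2\kappa X^2$. Integrating against $\pi$ and
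over time gives $\int_0^\infty\pi(X^2)\,dt\le3/(2\beta N)$. We use this on $G$,
together with eqn.~\ref{vbar} on both $G$ and $G^c$, and obtain
$\int_0^\infty\pi(|v|^2)\,dt\le C/(\beta N)$.

(iii) At fixed parameters, $\|P\|$ and $\delta$ do not depend on $N$. The window
is therefore bounded by eqn.~\ref{window}. For the lower bound, put
$g_x=N^{-1}\sum_i(2x_i-1)(2n_i-1)$, and let $a_N(t)$ be the average of
$T_tg_x(x)$ over all $x$. Then $a_N(0)=1$.

By induction, $L^k(2n_i-1)$ is a sum of at most $K^kk!$ terms, each bounded by
$2^k$ and depending on at most $1+kK$ units. Hence $|a_N^{(k)}|\le(2K)^kk!$ on
$[0,\infty)$. Every subsequence of $(a_N)$ thus has a further subsequence with
a real analytic limit $a$, and $a(t)\ne0$ for arbitrarily large $t$.

The average of $\pi(g_x)$ over $x$ is zero. At such a time $t$, there is
therefore an $x$ for which $T_tg_x(x)-\pi(g_x)$ stays away from zero. Both
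variances of $g_x$ are $\mathcal O(1/N)$ by eqn.~\ref{poinc}. So the total
variation distance at time $t$ tends to one along the subsequence, and
$\tmix(1-\epsilon)\to\infty$.

(iv) For bounded $t$ this follows from Lemma 2 below with $z=0$. For $t>L_0$,
apply it on $[t-L_0,t]$, and let $L_0\to\infty$ after $N\to\infty$.
\hfill$\square$

{\it Lemma 2.} In the setting of Theorem 2(iv), add a common deterministic drive
$z(t)$. Let $\dot m=-m+F(m,z(t))$ with $m(0)=0$. Then
$$|\E_x\bar n(t)-m(t)|\le e^{-t/3}+o(1),\quad\Var_x\bar n(t)\le\frac3{2N},$$
uniformly in $x$, in $z$ and in bounded $t$. Any two solutions of this
differential equation in $[0,1]$ differ by at most $e^{-t}$ after time $t$.

{\it Proof.} Construct the dynamics from independent Poisson clocks with
uniform marks. Information travels along $R$ consecutive edges only if the
receiving units are updated in order. Up to time $t$, the path of a unit is
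therefore determined by its upstream neighborhood of depth $R$, except with
probability at most
\begin{equation}
(Kt)^R/R!\,.
\label{local}
\end{equation}
The degrees are bounded, so this neighborhood is a tree for all but $o(N)$
units. On the infinite tree started from $\zero$, the inputs of a unit are
independent and identically distributed. Their mean is thus $m(t)$, and
$\E_\zero\bar n(t)=m(t)+o(1)$.

Eqn.~\ref{vbar} holds with a drive. Together with eqn.~\ref{interp} it allows
us to replace $\zero$ by $x$, and with eqn.~\ref{var} it bounds the variance.
The last claim holds because $F$ decreases in $m$. \hfill$\square$

We turn to the {\it network with a hub}. Now $\bn$ denotes the $N$ ordinary
units, $\kappa=1/3$, and constants may depend on all fixed parameters. Let
$\E^0$ refer to the reference process in which the hub flips at rate $1/2$,
whatever its inputs. This process does not depend on $\bj$. Given the hub's
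path, it is a network with a deterministic drive, so Theorem 1 applies.

Let $c_*\in[0,1]$ be the true flip rate of the hub. From a common initial
state, the density $Z$ of the true process with respect to the reference
process satisfies $dZ=Z(2c_*-1)(d\mathcal N_*-dt/2)$. Hence
$\E^0Z(t)^2\le e^{t/2}$. Any functional $Y$ of a time interval of length $t$
therefore satisfies
\begin{equation}
\E|Y|\le e^{t/4}(\E^0Y^2)^{1/2}.
\label{cap}
\end{equation}

Call a family $V=(V^\bj)$ of functions of $\bn$ {\it $\eta$-flat} if, for all
$\bj$, all $x$ and all $d\in\mathbb R^N$,
$$|\nabla V^\bj(x)|\le\eta,\qquad
\E_\bj\big(d\cdot\nabla V^\bj(x)\big)^2\le\eta^2|d|^2/N .$$
By eqn.~\ref{interp}, such a family satisfies
\begin{equation}
\E_\bj\big(V^\bj(x)-V^\bj(x')\big)^2\le\eta^2
\label{osc}
\end{equation}
for fixed $x,x'$. By eqns.~\ref{resp} and \ref{energy}, $T_tV$ is
$C\eta e^{-\kappa t}$-flat for every deterministic drive.

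{\it Lemma 3.} Let $\varphi^\bj\in[0,1]$ be either a function of the hub's path
on $[0,t]$, or a function of the full state at a time $t\ge3\log N$. Let
$V^\bj(x)$ be its expectation from $\bn(0)=x$ and $n_*(0)=0$. Then $V$ is
$C$-flat, uniformly in $t$ and $\varphi$.

{\it Proof.} Let $V_r(x)$ be the expectation of $\varphi$ given $\bn(r)=x$ and
the hub's path up to time $r$. Let $V_r^+$ be the same quantity with a flip of
the hub appended at time $r$. The backward equation for $V_r$ contains the
extra term $c_*(V_r^+-V_r)$. By eqn.~\ref{prod}, its $k$-th difference is
$$c_*\,\partial_k(V_r^+-V_r)(x)+\partial_kc_*\,(V_r^+-V_r)(x^k).$$
The first term compensates the jumps of $\xi\cdot\nabla V_r$ caused by the hub.
The second is at most one in modulus and vanishes unless $k\in\bj$. The
computation that gave eqn.~\ref{resp} now gives, for $\xi(0)=d$,
$$|d\cdot\nabla V^\bj(x)|\le\E|\xi(t)\cdot\nabla\varphi|
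+\int_0^t\E\sum_{k\in\bj}|\xi_k(r)|\,dr .$$

The first term on the right is zero in the first case. In the second case it is
at most $C\sqrt Ne^{-\kappa t}|d|\le C|d|/\sqrt N$. By eqn.~\ref{energy}, the
integral is at most $C|d|$.

For the average over $\bj$, apply eqn.~\ref{cap} to the integrand. Under
$\E^0$ the law of $\xi$ does not depend on $\bj$, so
$$\E_\bj\E^0\Big(\sum_{k\in\bj}|\xi_k(r)|\Big)^2\le\frac{K^2}N\E^0|\xi(r)|^2 .$$
By Minkowski's inequality, the root mean square of the integral over $\bj$ is at
most $C|d|N^{-1/2}\int_0^\infty e^{r/4-\kappa r}dr$. This is finite because
$\kappa>1/4$. \hfill$\square$

{\it Lemma 4.} Let $V$ be $\eta$-flat, and start the true process at an integer
time $-t_0$. Suppose that $\bn(-t_0)=\zero$, or that $t_0\ge\frac32\log N$. In
the second case the initial law may depend on $\bj$. Then
$$\E_\bj\E|V(\bn(0))-V(\zero)|\le C\eta .$$

{\it Proof.} Let $U_r$ be obtained from $V$ by applying the transition operator
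from time $-r$ to time $0$, with the realized path of the hub treated as a
deterministic drive. For each fixed path, $U_r$ is $C\eta e^{-\kappa r}$-flat.
We have
\begin{align*}
V(\bn(0))&-V(\zero)=\big[U_{t_0}(\bn(-t_0))-U_{t_0}(\zero)\big]\\
&+\sum_{r=0}^{t_0-1}\big[U_r(\bn(-r))-U_{r+1}(\bn(-r-1))\big]\\
&+\sum_{r=0}^{t_0-1}\big[U_{r+1}(\zero)-U_r(\zero)\big].
\end{align*}
The first bracket is zero, or at most $C\eta\sqrt Ne^{-\kappa t_0}\le C\eta$.

In the first sum, condition on the state at time $-r-1$. Under $\E^0$ and given
the hub's path, the $r$-th term is centered. By eqn.~\ref{poinc}, its variance
is at most $C\eta^2e^{-2\kappa r}$.

In the second sum, the $r$-th term depends on the dynamics only through the
hub's path on $[-r-1,0]$. For a fixed path, $U_{r+1}(\zero)$ is an average of
$U_r$ under a law that does not depend on $\bj$. By eqn.~\ref{osc}, the mean
square of the term over $\bj$ is at most $C\eta^2e^{-2\kappa r}$. The reference
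law of the path depends only on its initial value, and we sum over the two
possibilities.

Eqn.~\ref{cap} now bounds the mean modulus of the $r$-th term of either sum by
$C\eta e^{r/4-\kappa r}$, which is summable. \hfill$\square$

{\it Proof of Theorem 3.} Choose $\delta>0$ such that the hub's gain lies in
$[\delta,1-\delta]$. An update of the hub whose uniform mark exceeds $1-\delta$
sets $n_*=0$, whatever the inputs.

Fix an integer $H\ge1$ and consider consecutive time blocks $[b,b+1+H]$ with
integer endpoints. Call a block {\it quiet} if it contains exactly one update of
the hub, which lies in $[b,b+1]$ and has a mark above $1-\delta$. Blocks are
quiet independently, with probability $p=\delta e^{-H-1}$. Take
$\lceil H/p\rceil$ blocks, so that none is quiet with probability at most
$e^{-H}$.

Let $\varphi^\bj\in[0,1]$ be a function of the hub's path on a bounded interval
after the last block, or of the full state at least $3\log N$ after the last
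block. Let $V_b(x)$ be its expectation given that $\bn(b+1)=x$ and that block
$b$ is quiet. This function results from a family as in Lemma 3 by evolution
for time $H$ with the hub held at $0$. It is therefore
$Ce^{-\kappa H}$-flat.

Start the process either from the zero state at an integer time before the
blocks, or from any law at an integer time at least $\frac32\log N$ before them.
Decompose according to the first quiet block, and replace $V_b(\bn(b+1))$ by
$V_b(\zero)$. The absence of hub updates in $[b+1,b+1+H]$ has probability
$e^{-H}$ and is independent of the past. By Lemma 4, the replacement costs at
most $Ce^{-H}e^{-\kappa H}$ per block. Thus
\begin{equation}
\E_\bj\Big|\E\varphi^\bj-\sum_bp_bV_b^\bj(\zero)\Big|\le CHe^{-H/3},
\label{renew}
\end{equation}
where $p_b$ is the probability that $b$ is the first quiet block. The sum does
not depend on how the process was started.

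The total length of the blocks is of order $H^2e^H$. Choose the largest $H$ for
which it is at most $S$; bounded values of $S$ are absorbed in $C$. Then the
right side of eqn.~\ref{renew} is at most $CS^{-1/4}$.

For (i), compare the worst initial state for each $\bj$ with the invariant
measure. Take for $\varphi^\bj$ the indicator that attains their total variation
distance. The time needed is
$\lceil\frac32\log N\rceil+S+3\log N\le5\log N+S$.

For (ii), compare the zero start at time $0$ with the stationary process. For
each $L_0$, the two laws of the hub's path on $[S,S+L_0]$ have total variation
distance at most $CS^{-1/4}$ on average over $\bj$.

With probability tending to one over $\bj$, the upstream neighborhoods of depth
$R$ of $j_1,\dots,j_K$ are disjoint trees. Couple their clocks and marks, and
those of the hub, with the infinite tree. Until the two hubs disagree, a
disagreement can travel only along ordinary edges. By eqn.~\ref{local}, the
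hub's path from the zero start converges in total variation, on bounded
intervals, to the path of the root.

It follows that the laws of the root's path on $[S,S+L_0]$, shifted to
$[0,L_0]$, are Cauchy as $S\to\infty$. Their limits are consistent and shift
invariant, and they define $n_*^\infty$. The stationary path of the hub
converges to $n_*^\infty$ in total variation on bounded intervals, in mean over
$\bj$.

Next solve the equation of Lemma 2 from $m=0$ at time $t-L_0$, with
$z=w_*n_*$. Under $\E^0$, from any state at time $t-L_0$, the probability that
$\bar n(t)$ differs from this solution by more than $2e^{-L_0/3}$ is
$\mathcal O(1/N)$. By eqn.~\ref{cap}, this probability also tends to zero for
the true process. The solution is within $e^{-L_0}$ of the one driven by the
whole past. Letting $N\to\infty$ and then $L_0\to\infty$ proves the joint
convergence.

Finally, the fixed points of $F(\cdot,0)$ and $F(\cdot,w_*)$ differ, because $f$
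is strictly increasing. The process $n_*^\infty$ holds each of its two values
throughout $[-L_0,0]$ with probability at least $\delta e^{-L_0-1}$. Hence both
fixed points lie in the support of $m(0)$. \hfill$\square$

{\it Proof of Theorem 4.} Split the units into halves $I_\pm$, and let
$\psi=\pm1$ on $I_\pm$. Choose integers with $K_1+K_2=K$ and
$s\sqrt K/4\le K_2-K_1\le s\sqrt K/2$. Let each diagonal block of $\mathbf J$ be
a sum of $K_1$ independent uniform permutation matrices, and each off-diagonal
block a sum of $K_2$. Condition on the absence of loops and multiple edges,
which has probability bounded away from zero.

For fixed $k\ge2$, a sum of $k$ independent uniform permutation matrices has
norm $2\sqrt{k-1}+o(1)$ on the orthogonal complement of the constants, with high
probability \cite{bc}. The expected number of cycles of any fixed length is
bounded. We can therefore choose tree-like networks with
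$$\mathbf J=\frac KN\one\one^T-\frac{K_2-K_1}N\psi\psi^T+\mathbf J_0,
\quad\|\mathbf J_0\|\le3\sqrt K .$$
They satisfy the first inequality of eqn.~\ref{S} when $s\ge6$.

Let $a$ be the inactive fraction of $I_+$ and $b$ the active fraction of $I_-$.
With $\lambda=w(K_2-K_1)/\sqrt K\ge ws/4$,
$$u_i=\tfrac\beta2(a-b)+\tfrac\lambda2\psi_i(1-a-b)+e_i,\quad|e|^2\le9w^2N .$$
Put $d_0=\min\{\lambda/(4\beta),1/16\}$. Suppose that $a,b\le1/4$ and
$a\ge b-d_0$. Then $u_i\ge\lambda/8+e_i$ on $I_+$. So $u_i\ge\lambda/16$ on all
but a fraction $\mathcal O(s^{-2})$ of $I_+$. For $C_0$ large, this gives
$La\le-a+1/16$. The same holds with $a$ and $b$ exchanged.

Let $\eta=1/64$ and $U=e^{\eta Na}+e^{\eta Nb}$. The jumps of $a$ have size
$2/N$ and total rate at most $N/2$, so
$$Le^{\eta Na}\le Ne^{\eta Na}(\eta La+2\eta^2),$$
and likewise for $b$. Suppose that $3/16\le\max(a,b)\le1/4$. A coordinate within
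$d_0$ of the maximum has drift at most $-1/16$, so its bracket is at most
$-\eta/32$. Any other coordinate has a bounded bracket, and its exponential is
smaller by a factor $e^{-\eta d_0N}$. Thus $LU\le0$ in this region for large
$N$, and $LU\le CNe^{3\eta N/16}$ whenever $a,b\le1/4$.

By optional stopping, the process started at $a=b=0$ leaves $\{a,b\le1/4\}$
before time $t$ with probability at most $C(1+Nt)e^{-\eta N/16}$. Exchanging the
halves gives the same bound for leaving the disjoint set $\{a,b\ge3/4\}$ from
$a=b=1$. Hence $\tmix(1/4)\ge e^{cN}$. \hfill$\square$

\end{document}
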